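# Depth Determines the Sample Complexity of In-Context Learning for Sparse Retrieval Tasks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many in-context examples a transformer of a given depth needs in order to learn an $s$-sparse linear function of $m$ Gaussian coordinates, presented one coordinate per token. Width is unrestricted, while the number $n$ of examples, the number of heads and the weight norms are $m^{o(1)}$. We show that (a) for each fixed $L\le s$, the least squared error attainable with $L$ layers is $\Theta((s\log m/n)^{L-1})$, (b) this error floor disappears at exactly $s+1$ layers, and (c) on correlated inputs, removing one layer can raise the sample complexity from $O(\log m)$ to $m^{\Omega(1)}$. The lower bounds are unconditional and hold for softmax encoders and decoders. They show that iterative deflation, the mechanism proposed for sparse retrieval by Abernethy, Agarwal, Marinov and Warmuth, is optimal layer by layer.

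## 1 Introduction

A pre-trained transformer can pick up a new task from a few examples in its prompt [3]. The usual explanation of this in-context learning (ICL) is constructive: one exhibits weights under which the layers execute a learning algorithm. Abernethy et al. [1] did so for *tokenized sparse regression*, where the label is a sum of $s$ of the $m$ input tokens. Their mechanism is deflation. It finds a relevant coordinate, subtracts it from the labels, and repeats, using $O(s)$ layers. They close by asking whether ICL ever fails to be statistically optimal, and how a model must scale to be optimal. We take up these questions in the following form: *How many examples does the best transformer with $L$ layers need, and is any mechanism faster than deflation?*

There are good reasons to expect a faster mechanism. Transformers follow a chain of $k$ pointers in $O(\log k)$ layers [17], and for dense regression they can run Newton's method, whose error falls doubly exponentially with depth [9]. Moreover, every coordinate has its own token, so all $m$ guesses for the next relevant coordinate can be explored in parallel. A lower bound must exclude every such shortcut.

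Garg et al. [10] observed that trained transformers learn sparse linear functions in context. Bai et al. [2] and Liu et al. [14] gave constructions, the latter with error decreasing geometrically in depth. These works, like [1], show what is sufficient. The depth lower bounds of [4, 17, 19] concern worst-case algorithmic problems and do not address the number of i.i.d. examples. Appendix A discusses them further and credits the techniques we use.

**Our Contributions.** For the models of Section 2 we obtain the following.

- **The rate at every depth:** For fixed $L\le s$ the optimal risk is $\Theta((s\log m/n)^{L-1})$. Thus, for $L\ge2$, a small risk $\epsilon=m^{-o(1)}$ costs $\Theta(\epsilon^{-1/(L-1)}s\log m)$ examples.
- **The depth that removes the error floor:** With $s+1$ layers, $O(s\log m)$ examples suffice for every such $\epsilon$. With $s$ layers they do not, at any width.
- **An exponential failure of sample optimality:** There are sparse retrieval tasks that $L+1$ layers learn from $O(\log m)$ examples, while $L$ layers barely improve on predicting zero after $m^{\Omega(1)}$ examples.

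## 2 Problem Setting and Notation

The letters $c,C$ denote positive absolute constants that may change between occurrences. Norms are Euclidean or operator norms, and all maps are Borel measurable.

### 2.1 The Transformer Architecture

**Definition 1.** A depth-$L$ *transformer* on $N$ real tokens starts from states $u_i=\mathrm{Emb}(i,\mathrm{token}_i)$. Each layer has its own parameters and computes
$$
o_{i,h}=\sum_j\pi^h_{ij}W^V_hu_j,\qquad \pi^h_{ij}\propto\exp\langle W^Q_hu_i,W^K_hu_j\rangle,\qquad u_i\leftarrow\Phi(u_i,o_{i,1},\dots,o_{i,H}).
$$
The index $j$ ranges over $j\le i$ in a decoder and over $[N]$ in an encoder. The prediction is $\hat y=\Psi(u_N)$. For $B\ge2$, the transformer is *$B$-bounded* if the following are all at most $B$: the number $H$ of heads, the norms of the embeddings and matrices, each $\|\Phi(0)\|$, and the Lipschitz constants of each $\Phi$ and of $\Psi$.

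The dimensions are arbitrary. The GeLU layer of [1] is a special case, as is any residual MLP block with Lipschitz constant at most $B$. Our lower bound also covers a model with no norm constraints, provided that it tolerates small errors in attention.

**Definition 2.** An *attention network* has the same form, with arbitrary maps $\mathrm{Emb},\Phi,\Psi$. Its scores are arbitrary real functions of $(i,u_i,j,u_j)$, and its values are arbitrary functions of $(j,u_j)$ into a Euclidean unit ball. In an *$\eta$-run* of either model, each $o_{i,h}$ is perturbed by a vector of norm at most $\eta\le1$. The perturbations may be random and may depend on the prompt.

**Lemma 1.** *In any $\zeta$-run of a $B$-bounded depth-$L$ transformer, all values $W^V_hu_j$ have norm at most $B^{7L}$, and the prediction is within $\zeta B^{21L^2}$ of the exact one.*

### 2.2 In-Context Learning

A task is a vector $\beta\in\mathbb R^m$ with at most $s$ nonzero entries and $\|\beta\|\le1$. The inputs $x_1,\dots,x_n,x_*$ are i.i.d. $\mathcal N(0,I_m)$. The labels are $y_i=\langle\beta,x_i\rangle+\sigma g_i$, with independent standard Gaussian $g_i$ and $\sigma\in[0,1]$. The prompt is
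$$
x_{1,1},\dots,x_{1,m},\,y_1,\ \dots,\ x_{n,1},\dots,x_{n,m},\,y_n,\ x_{*,1},\dots,x_{*,m}.
$$
Fixed delimiters may be inserted, as long as $N\le4nm$. The $n+1$ tokens holding coordinate $j$ form *column $j$*.

The *risk* of a model is $\sup_\beta\mathbb E(\hat y-\langle\beta,x_*\rangle)^2$. Its *$\eta$-risk* also takes the supremum over $\eta$-runs. We write
$$\theta=\frac{s\ln m}{n}.$$

A label token here carries only the number $y_i$. The $s$-sparse construction of [1] instead embeds a label as the sum of the embeddings of its summands, which reveals more. Our construction does not need that assumption.

## 3 An Overview of Results

### 3.1 The rate of a depth-$L$ transformer

**Theorem 1 (Optimal rate, informal).** *Fix $L$, let $\sigma=0$, and suppose $n\ge Cs\ln m$ and $n^{CL}\le B\le m^{o(1)}$. If $L\le s$, the least risk of a $B$-bounded depth-$L$ transformer is $\Theta(\theta^{L-1})$. With $s+1$ layers, risk $n^{-k}$ is attainable for any fixed $k$, with $B=n^{O(k)}$.*

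The formal statements are Theorems 3 and 4. They allow label noise, and they allow $L$ to grow as a small power of $\log m$.

### 3.2 The cost of one missing layer

In [1], a task consists of a $0/1$ weight vector together with an input distribution. In that setting the separation appears at constant error.

**Theorem 2 (One layer changes the sample complexity exponentially).** *For every $L\ge1$ there are $\kappa,\kappa'>0$ such that, for all large $m$, there is a family of $(L+1)$-sparse tasks with $0/1$ weights, centered Gaussian inputs and noiseless labels of variance $1$, on which:*

1. *some $m^\kappa$-bounded decoder of depth $L+1$ has risk at most $0.01$ with $n=\lceil CL\ln m\rceil$;*
2. *every $m^\kappa$-bounded transformer of depth $L$ has risk at least $0.9$ whenever $n\le m^{\kappa'}$.*

The family is finite and its covariances are nonsingular, so an unrestricted learner identifies the task from one example almost surely.

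## 4 Learning by Deflation

The first layer copies each column $j$ to the position of $x_{*,j}$, and copies the labels to position $N$. Write that column as $(X_j,x_{*,j})$ with $X_j\in\mathbb R^n$. Position $N$ maintains a residual $r$, initially the label vector $y$, a prediction $p$, initially $0$, and a list of retrieved vectors.

Fix a family $\mathcal J$ of subsets of $[m]$ such that, whenever $|S|=s$ and $j\in S$, some $J\in\mathcal J$ has $J\cap S=\{j\}$. A random set of density $1/s$ has this property for a given $(S,j)$ with probability at least $1/(3s)$. By a union bound, $O(s^2\ln m)$ sets suffice.

**One round per layer.** Let $\lambda>0$ be an accuracy parameter, and put
$$
T=5\sqrt{\ln m}+1,\qquad \gamma=(n/\lambda)^5,\qquad \hat r=\frac{r}{\|r\|+\lambda\sqrt n}.
$$
Each further layer has one head for every $J\in\mathcal J$ and each sign. From position $N$, that head gives score $\gamma(\pm\langle\hat r,X_j\rangle-T)$ to the position holding column $j\in J$. It gives score $0$ to position $1$, which serves as a sink, and score $-\gamma$ to everything else. The value is $(X_j,x_{*,j})$ at the position holding column $j$, and zero elsewhere.

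The head outputs are appended to the list. View the list as a matrix with first $n$ rows $F$ and last row $F_*$. The position-wise map then performs
$$
w=\arg\min_w\ \tfrac1n\|r-Fw\|^2+\lambda^2\|w\|^2,\qquad r\leftarrow r-Fw,\qquad p\leftarrow p+F_*w. \tag{1}
$$

**Theorem 3.** *Let $Cs\ln m\le n\le m$, $1\le L\le s+1$ and $1/m\le\lambda\le\sqrt\theta$. There is an $(n/\lambda)^C$-bounded decoder of depth $L$ and width at most $n^C$ whose risk is at most*
$$
C\left[(C\theta)^{L-1}\,\mathbf 1\{L\le s\}+\sigma^2\theta+\lambda^2\right].
$$

The term $\sigma^2\theta$ is the usual statistical error of sparse regression. The proof is in Appendix B.

## 5 Deflation Cannot Be Accelerated

**The hard tasks.** Let $L\le s$, $q=\lfloor s/L\rfloor$ and $M=\lfloor(m-2)/s\rfloor$. An index $e=(a,k)\in[L]\times[q]$ has *level* $a$. Fix disjoint blocks $\Gamma_e\subset\{2,\dots,m-1\}$ of size $M$, and draw $j_e\in\Gamma_e$ uniformly and independently. The nonzero weights are
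$$\beta_{j_e}=b_e=\rho^{a-1}/\sqrt{2q},$$
where
$$
0<\rho^2\le\min\Big\{\frac18,\ \frac{q\ln A}{4(n+1)}\Big\},\qquad A=m^{1/(20L)}. \tag{2}
$$
Then $\|\beta\|\le1$. In the language of [1], this is a $0/1$ task under a fixed diagonal basis map. Condition (2) makes each level mask all later levels until it has been subtracted.

**Hybrid prompts.** In this section columns include their query entry. Draw background columns $X_j$, planted columns $v_e$ and a noise vector $g$, independently from $\mathcal N(0,I_{n+1})$. Put $Y=\sum_eb_ev_e$. For
$$z=(z_0,z_1,\dots,z_L)\in Z=\{0,1\}\times\{0,\dots,q\}^L,$$
*prompt $z$* is defined as follows.

- Column $j_{(a,k)}$ equals $v_{(a,k)}$ if $k\le z_a$. Every other column $j$ equals $X_j$.
- Label $i$ equals $Y_i+\sigma g_i$ if $z_0=1$, and $0$ otherwise.

We regard the labels as level $0$. Prompt $(1,q,\dots,q)$ is a true prompt for $\beta$.

**Selection machines.** A *selection machine* with $K$ pointers maintains a *transcript* at each position, starting from $\tau_i^0=(i,\mathrm{token}_i)$. In layer $t+1$, each pointer of $i$ has a strict total order on all possible layer-$t$ transcripts. The order may depend arbitrarily on $\tau_i^t$. The pointer selects the highest of $\tau^t_1,\dots,\tau^t_N$. Then $\tau_i^{t+1}$ is $\tau_i^t$ followed by the $K$ selected transcripts. A transcript begins with its own position, so different positions have different transcripts.

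**Lemma 2.** *For every depth-$L$ attention network there is a random selection machine, independent of the prompt, with $K=H\lceil8\eta^{-2}\ln(10^4NHL)\rceil$ pointers and an output that is a function of $\tau_N^L$. On each prompt, this output equals the prediction of an $\eta$-run with probability at least $1-10^{-4}$.*

Fix a selection machine. Let $D_a^t$ be the set of positions whose layer-$t$ transcript depends on level $a$. That is, $i\in D_a^t$ if $\tau_i^t(z)\ne\tau_i^t(z')$ for some $z,z'\in Z$ that differ only in coordinate $a$. We will show that the sets $D_a^t$ with $a\ge t$ are small and pairwise disjoint.

The difficulty is that the levels are strongly dependent in the true prompt. The next lemma shows that a new dependence on one level is already visible in a prompt from which an earlier, masking level has been removed.

Fix $t<L$, $R\ge1$, a level $f$, and $e=(a,k)$ with $a>f$. Position $i$ is *$(f,e)$-exposed* if there are $z,z'\in Z$ and a position $j$ such that:

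- $z_f=z'_f=0$, $\{z_a,z'_a\}=\{k-1,k\}$, and $z,z'$ agree elsewhere;
- $\tau_j^t(z)\ne\tau_j^t(z')$;
- either $j=i$, or on prompt $z$ some pointer of $i$ in layer $t+1$ ranks at most $R$ positions above $j$.

**Lemma 3.** *Let $f<a$, $|D_f^t|\le R$ and $D_f^t\cap D_a^t=\emptyset$. Then every $i\in D_a^{t+1}\setminus D_f^t$ is $(f,e)$-exposed for some $e$ of level $a$.*

When $z_f=0$, a planted column of a later level looks almost like a random column. We use this to show that exposure is rare, and obtain the following by induction over layers.

**Proposition 1.** *Suppose $L\le s$, condition (2) holds, and $\max\{2,n,s,\ln m,K\}\le m^{c/L^3}$. Then $\mathbb P(N\in D_L^L)\le5\cdot10^{-4}$.*

The prediction therefore ignores level $L$, whose contribution to the answer has variance $\rho^{2(L-1)}/2$.

**Theorem 4.** *Let $1\le L\le s$ and $\sigma\in[0,1]$.*

1. *If $\max\{2,n,s,\ln m,H,1/\eta\}\le m^{c/L^3}$, every depth-$L$ attention network has $\eta$-risk at least*
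$$0.4\left(\frac{\min\{\theta,1\}}{320L^2}\right)^{L-1}.$$
2. *If $\max\{n,s,\ln m,B\}\le m^{c/L^5}$, the same bound holds for the risk of every $B$-bounded depth-$L$ transformer, evaluated exactly.*

The proofs are in Appendix C. Restrictions on $H$ and $\eta$ cannot be dropped from part 1. With $\lceil N^{1/L}\rceil$ heads, a tree of depth $L$ carries the whole discretized prompt to the last position. With a sufficiently small inverse polynomial $\eta$, one uniform head does the same. An arbitrary position-wise map can then run any estimator.

## 6 Conclusion

For the models studied here, an attention layer is worth one round of deflation, and width cannot replace a missing round. This gives tasks on which ICL is far from sample-optimal, and it identifies the depth at which the loss disappears.

The results are asymptotic in $m$, and the constants in Theorems 3 and 4 differ by a factor $(CL)^{O(L)}$. The construction uses explicit Lipschitz position-wise maps rather than a single GeLU layer. We leave open whether training finds it, and whether the lower bound extends to narrow transformers with weights polynomial in $m$.

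## Appendix A Related Work

The logarithmic depth lower bounds of [17] rest on a conjecture about massively parallel computation. Chen, Peng and Wu [4] prove unconditional width lower bounds for function composition, using the causal mask. Yang et al. [19] prove a depth hierarchy for fixed-precision transformers on formal languages, and Dooley et al. [8] bound the VC dimension of real-valued transformers. Our assumptions are incomparable with theirs, since we restrict norms or tolerance and leave width free. For sparse recovery, [15] shows that geometric convergence is optimal within one family of unrolled soft-thresholding networks.

The mechanism of Section 4 implements the deflation of [1] through a regularized form of stagewise matching pursuit [7]. Comparing with an ideal run that sees only the true support is an idea of Tropp and Gilbert [18]. The family $\mathcal J$ is a standard superimposed code.

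In the lower bound, Lemma 2 combines Maurey's sampling argument with the Gumbel-max trick. The circuit in Lemma 4 follows the simulation of hard attention in [11]. The random thinning in Lemma 5 is the device of Clarkson and Shor [5].

The closest method is Rossman's analysis of planted structures [16], recently applied to planted sums by Lin [12]. They also remove part of a planted object to restore a null distribution. Their conclusions bound size at every constant depth. Our tasks have small constant-depth solutions, so we need an argument that counts individual layers. Lemma 3 and the disjointness induction supply it.

## Appendix B Proofs for the deflation mechanism

### B.1 Proof of Lemma 1

If all states have norm at most $U\ge1$, the perturbed head outputs have norm at most $2BU$. The next states then have norm at most $B+3B^3U\le B^5U$. So all states have norm at most $U:=B^{6L}$, which proves the first claim.

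Let $\Delta_t$ be the largest difference between exact and perturbed states after layer $t$. In the next layer, scores differ by at most $2B^2U\Delta_t$. Softmax is $2$-Lipschitz from $\ell_\infty$ to $\ell_1$, so head outputs differ by at most $B\Delta_t+4B^3U^2\Delta_t+\zeta$. Hence
$$\Delta_{t+1}+\zeta\le7B^5U^2(\Delta_t+\zeta)\le B^{20L}(\Delta_t+\zeta).$$
Iterate from $\Delta_0=0$ and apply $\Psi$. ∎

### B.2 Proof of Theorem 3

**Implementation.** The embedding clips the token to $\pm10\sqrt{\ln m}$. It appends a $\pm1$ binary code of the position, the codes of the positions to be read in layer 1, and flags for the role of the position and for membership in each $J\in\mathcal J$.

Layer 1 has $2n$ heads, with scores $\gamma$ times inner products of codes. They perform the copying described in Section 4, and a head with nothing to copy reads its own position. The position-wise map then stores the value and, for each later head, one of the keys $\gamma(\pm X_j,-T)$, $(0,0)$ or $(0,-\gamma)$. The query at position $N$ is $(\hat r,1)$. Other positions never change again. The readout is $p$, clipped to $\pm10\sqrt{\ln m}$.

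In (1) we have $w=(F^\top F+n\lambda^2I)^{-1}F^\top r$, $\|r\|\le\|y\|$ and $\|w\|\le\|y\|/(\lambda\sqrt n)$. So the inputs to the position-wise maps lie in a ball of radius $(n/\lambda)^{O(1)}$, on which these maps are $(n/\lambda)^{O(1)}$-Lipschitz. Precomposing with projection onto that ball gives a $B$-bounded decoder with $B=(n/\lambda)^{O(1)}$ and width $n^{O(1)}$.

**The ideal run.** Fix $S\supseteq\operatorname{supp}\beta$ with $|S|=s$. In the ideal run, no token is clipped and layer 1 copies exactly. Each later head at position $N$ is restricted to the sink and the columns in $J\cap S$. If $J\cap S=\{j\}$ and the score of $j$ is at least $\gamma$, the head returns column $j$ exactly.

Let $r_t$ be the ideal residual after $t$ rounds, and let $\hat\Sigma=X_S^\top X_S/n$. With probability at least $1-m^{-5}$, all of the following hold:

- (G1) All tokens and $\langle\beta,x_*\rangle$ have absolute value at most $10\sqrt{\ln m}$.
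- (G2) $|\langle\hat r_t,X_j\rangle|\le T-1$ for all $t$ and all $j\notin S$.
- (G3) $\|\hat\Sigma-I\|\le C\sqrt\theta\le\frac14$, $\|g\|\le2\sqrt n$, and $\|X_S^\top g\|/n\le C\sqrt\theta$.

Here (G1) and (G2) are Gaussian tail bounds. For (G2), note that $r_t$ depends only on $(X_S,g)$ and $\|\hat r_t\|\le1$. For (G3), we use Gaussian norm concentration and the fact that the singular values of $X_S$ lie in $\sqrt n\pm(\sqrt s+u)$ with probability at least $1-2\exp(-u^2/2)$ [6].

On this event, each modification discards softmax mass at most $N\exp(-\gamma)$. So the ideal run is a $\zeta$-run with $\zeta\le2NB^2\exp(-\gamma)$. Since $L\le n$, $\ln N\le3n$ and $n\ge C$, Lemma 1 puts the exact prediction within $\lambda$ of the ideal one.

**Contraction.** Assume (G3), and let $\hat\beta$ be the least squares estimate on $S$. Then $\|\hat\beta-\beta\|\le C\sigma\sqrt\theta$ and $\|\hat\beta\|\le2$.

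Every retrieved vector is a combination of columns in $S$. Hence $r_t=y-X_S\beta_t$ and $p_t=\langle\beta_t,x_*\rangle$ for some $\beta_t$ supported on $S$ and independent of $x_*$. Put $\xi_t=\hat\beta-\beta_t$ and $|\xi|^2=\xi^\top\hat\Sigma\xi$. Then $r_t=X_S\xi_t+r_\perp$, where $X_S^\top r_\perp=0$ and $\|r_\perp\|\le2\sigma\sqrt n$.

Let $U_t$ consist of those $j\in S$ with $|\langle\hat r_u,X_j\rangle|\ge T+1$ for some $u<t$. By the choice of $\mathcal J$, these columns are in the list when $r_t$ is computed. Since $\hat\Sigma\xi_t=X_S^\top r_t/n$,
$$
\|(\hat\Sigma\xi_t)_{S\setminus U_{t+1}}\|\le\frac{\sqrt s\,(T+1)(\|r_t\|+\lambda\sqrt n)}{n}\le C\sqrt\theta\,(\|\xi_t\|+\sigma+\lambda). \tag{3}
$$

Compare the minimizer $w_{t+1}$ in (1) with two candidates: zero, and the vector giving weight $(\xi_t)_j$ to one copy of each column $j\in U_{t+1}$. This yields
$$
|\xi_{t+1}|^2+\lambda^2\|w_{t+1}\|^2\le\min\Big\{|\xi_t|^2,\ |(\xi_t)_{S\setminus U_{t+1}}|^2+\lambda^2\|\xi_t\|^2\Big\}. \tag{4}
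$$
So $|\xi_t|$ is nonincreasing, and both $|\xi_t|$ and $\|\xi_t\|$ are at most $3$. By (3), (4), (G3) and $\lambda\le\sqrt\theta$, we have $\|\xi_{t+1}\|\le C\sqrt\theta(\|\xi_t\|+\sigma+\lambda)$. Therefore
$$\|\xi_{L-1}\|\le3(C\sqrt\theta)^{L-1}+C(\sigma\sqrt\theta+\lambda).$$

**Termination.** Let $L=s+1$. If $U_s=S$, then (4) gives $|\xi_s|\le3\lambda$. Otherwise $U_{t+1}=U_t$ for some $t<s$. For $t\ge1$, the normal equations $F^\top r_t/n=\lambda^2w_t$ and (4) give
$$\|(\hat\Sigma\xi_t)_{U_t}\|\le\lambda^2\|w_t\|\le3\lambda.$$
For $t=0$ this bound is trivial. Adding (3) and absorbing the term $C\sqrt\theta\|\xi_t\|$ gives $\|\xi_t\|\le C(\sigma\sqrt\theta+\lambda)$. By monotonicity, the same bound holds for $\xi_s$.

Finally, on (G1)–(G3) the prediction error is at most $\lambda+|\langle\beta_{L-1}-\beta,x_*\rangle|$. Integrating over $x_*$, which is independent of (G3), gives the stated bound. By Cauchy–Schwarz, the complementary event contributes at most $Cm^{-5/2}\ln m\le C\lambda^2$. ∎

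## Appendix C Proofs of the lower bound

### C.1 Proof of Lemma 2

Let $k=K/H$. In the *sampled run*, replace each head output $o$ by the mean $\bar o$ of $k$ values drawn independently from its attention distribution. Conditionally on earlier layers, $\mathbb E\|\bar o-o\|\le k^{-1/2}\le\eta/2$. The bounded differences inequality gives $\mathbb P(\|\bar o-o\|>\eta)\le\exp(-k\eta^2/8)$.

Consider the $\eta$-run that uses $\bar o$ when $\|\bar o-o\|\le\eta$, and $o$ otherwise. By a union bound over the $NHL$ head outputs, it agrees with the sampled run except with probability $10^{-4}$.

A draw from a softmax distribution is the maximizer of the scores plus independent standard Gumbel variables. Fix all these variables. Inductively, each state of the sampled run is a function of the transcript at its position. Each draw is then a pointer that orders transcripts first by whether the mask allows them, next by perturbed score, and last lexicographically. ∎

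### C.2 Proof of Lemma 3

There are $w,w'\in Z$ that differ by one in coordinate $a$, agree elsewhere, and satisfy $\tau_i^{t+1}(w)\ne\tau_i^{t+1}(w')$. Obtain $z,z'$ from them by setting coordinate $f$ to zero. This leaves every layer-$t$ transcript outside $D_f^t$ unchanged, including that of $i$.

If $\tau_i^t(w)\ne\tau_i^t(w')$, take $j=i$. Otherwise $i$ uses the same orders on all four prompts, and some pointer selects different transcripts on $w$ and $w'$. By symmetry, assume that its selection $\tau_j^t(w)$ on $w$ is the higher of the two.

That transcript cannot be present on $w'$, so $\tau_j^t(w)\ne\tau_j^t(w')$. Thus $j\in D_a^t$, and disjointness gives $j\notin D_f^t$. It follows that $\tau_j^t(z)\ne\tau_j^t(z')$. Since $j$ is ranked first on $w$, only members of $D_f^t$ can be ranked above it on $z$. ∎

### C.3 Transcripts have low sensitivity

We use the theorem of Linial, Mansour and Nisan [13]. If $\varphi:\{0,1\}^d\to\{\pm1\}$ is computed by an alternating AND/OR circuit of size $\mathsf S$ and depth $\mathsf D$ with negations at the inputs, then for every positive integer $k$,
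$$\sum_{|U|>k}\hat\varphi(U)^2\le2\mathsf S\cdot2^{-k^{1/\mathsf D}/20}.\tag{5}$$

Put $\ell=(K+1)^L\lceil\log_2(2N)\rceil$ and $\Lambda=4(s+1)^L(C\ell)^{2L+3}$.

**Lemma 4.** *Let $d\le N$, and let $G(x_1,\dots,x_d)$ be a list of at most $4(s+1)^L$ transcripts. Suppose each is produced at a fixed position and layer at most $L$, by a selection machine with $K$ pointers, on a length-$N$ prompt in which every token depends on at most one $x_j$. Let $X,X'$ be independent copies of a random tuple with independent entries. Let $\mathrm{sens}$ count the $j$ for which replacing $X_j$ by $X'_j$ changes $G(X)$. Then $\mathbb E\,\mathrm{sens}^2\le\Lambda^2$.*

*Proof.* Draw independent copies $X^0,X^1$ and a uniform $w\in\{0,1\}^d$. Set $X_j=X_j^{w_j}$ and $X'_j=X_j^{1-w_j}$, and condition on $X^0,X^1$. Each token now has at most two possible values. So each layer has at most $2^\ell$ candidate transcripts, which we encode injectively by $\ell$ bits.

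For a candidate $\tau$, let $[\tau]$ be the Boolean function of $w$ indicating that $\tau$ is the actual transcript of its position. In layer $0$ this is a literal or a constant. For $\tau=(\tau_0,\tau_1,\dots,\tau_K)$,
$$
[\tau]=\bigwedge_{h=0}^K[\tau_h]\ \wedge\ \bigwedge_{h=1}^K\ \bigwedge_{\tau'\succ_h\tau_h}\neg[\tau'],
$$
where $\succ_h$ is the order that pointer $h$ uses given $\tau_0$. Each bit $\varphi$ of the encoding of $G$ is an OR of such indicators. Pushing negations down and padding gives an alternating circuit of depth at most $2L+2$ and size $2^{O(\ell)}$.

By (5), the Fourier weight of $\varphi$ above some degree $k\le(C\ell)^{2L+2}$ is at most $d^{-2}$. The Boolean sensitivity $s_\varphi$ satisfies $s_\varphi\,\varphi=\sum_U|U|\hat\varphi(U)\chi_U$. Parseval's identity gives
$$\mathbb E s_\varphi^2=\sum_U|U|^2\hat\varphi(U)^2\le k^2+1.$$
Since $\mathrm{sens}\le\sum_\varphi s_\varphi$, Minkowski's inequality finishes the proof. ∎

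### C.4 Exposure is rare

**Lemma 5.** *There is an event $\mathcal G$ of probability at least $1-Ls^2/A$ with the following property. Fix $t<L$, $R\ge1$, a position $i$, a level $f$ and an index $e$ of level above $f$. Put $p=6R\Lambda/M$. Then:*

1. *$\mathbb P(\mathcal G,\ i\text{ is }(f,e)\text{-exposed})\le A^2p$.*
2. *If $e'$ lies in another level above $f$, then $\mathbb P(\mathcal G,\ i\text{ is both }(f,e)\text{- and }(f,e')\text{-exposed})\le4A^2p^2$.*
3. *If $I$ is a set of at most $R$ positions determined by $X,g,Y$ and the planted positions and columns of levels below $f$, then $\mathbb P(\mathcal G,\ \text{some member of }I\text{ is }(f,e)\text{-exposed})\le A^2p\sqrt{RN}$.*

*Proof.* **Change of measure.** Let $\mathcal V_f$ consist of $X,g,Y$, all planted positions, and the planted columns outside level $f$. It determines every prompt with $z_f=0$, and hence the three exposure events.

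For a set $F$ of one or two indices in levels above $f$, put $\mu=\sum_{e\in F}b_ev_e$. Let $\mathbb Q$ be the law of $\mathcal V_f$ with $Y$ replaced by $Y-\mu$. Under $\mathbb Q$, the background columns in $\Gamma_F=\bigcup_{e\in F}\Gamma_e$ and the pairs $(j_e,v_e)_{e\in F}$ are independent of each other and of the rest of $\mathcal V_f$.

If $f=0$, the prompts in question do not involve $Y$, and we omit $Y$ from $\mathcal V_0$. Then $\mathbb P=\mathbb Q$. (Part 3 is asserted and used only for $f\ge1$.)

If $f\ge1$, then given the other components of $\mathcal V_f$, the vector $Y$ is Gaussian under both laws. Its covariance is $\omega^2I_{n+1}$ with $\omega^2=\rho^{2(f-1)}/2$, and the two means differ by $\mu$. Let $\nu=\sum_{e\in F}b_e^2/\omega^2\le2\rho^2/q\le1/4$. By (2),
$$
\mathbb E_{\mathbb P}\frac{d\mathbb P}{d\mathbb Q}=\mathbb E\exp(\|\mu\|^2/\omega^2)=(1-2\nu)^{-(n+1)/2}\le\exp(2\nu(n+1))\le A.
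$$
Let $\mathcal G$ be the event that $d\mathbb P/d\mathbb Q\le A^2$ for all of the at most $Ls^2$ pairs $(f,F)$ with $f\ge1$. Markov's inequality bounds its complement. It remains to prove the three bounds under $\mathbb Q$, without the factor $A^2$. We take $F=\{e\}$ in parts 1 and 3, and $F=\{e,e'\}$ in part 2.

**Thinning.** Let $\Theta$ contain each position independently with probability $1/(R+1)$. Modify the orders in layer $t+1$ by moving the positions in $\Theta$ above all others, keeping their relative order. Call the resulting layer-$(t+1)$ transcripts *thinned*.

Suppose $z,z',j$ witness that $i$ is exposed. If $j=i$, the thinned transcript of $i$ differs between $z$ and $z'$. Otherwise, with probability at least
$$\frac1{R+1}\Big(1-\frac1{R+1}\Big)^R\ge\frac1{6R},$$
the set $\Theta$ contains $j$ and no position ranked above $j$. The pointer then selects $\tau_j^t(z)$ on $z$, and this transcript is absent on $z'$. So again the thinned transcripts differ.

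Draw two independent sets $\Theta_1,\Theta_2$. For an assignment $x$ of the columns in $\Gamma_F$, let $G_i(x)$ list both thinned transcripts of $i$ on every prompt with $z_f=0$, after overwriting $\Gamma_F$ by $x$. The list has at most $2|Z|\le4(s+1)^L$ entries. Under $\mathbb Q$, the function $G_i$ is independent of the background columns in $\Gamma_F$ and of $(j_e,v_e)_{e\in F}$.

Realize $v_e$ as $X'_{j_e}$ for $e\in F$, where $X'$ is an independent copy of the background. Lemma 4 gives $\mathbb E\,\mathrm{sens}_i^2\le\Lambda^2$.

**Parts 1 and 3.** Condition on $X$, $X'$, the sets $\Theta_1,\Theta_2$, and all of $\mathcal V_f$ other than $(j_e,v_e)$. Then $j_e$ is uniform, so planting it changes $G_i$ with probability $\mathrm{sens}_i/M$. Exposure implies such a change with probability at least $1/(6R)$ over the thinning, which gives part 1.

The conditioning fixes $I$, and $I$ does not depend on the thinning. So by Cauchy–Schwarz, the probability in part 3 is at most
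$$
\frac{6R}{M}\,\mathbb E\sum_{i\in I}\mathrm{sens}_i\le\frac{6R}{M}\sqrt{R\cdot N\Lambda^2}=p\sqrt{RN}.
$$

**Part 2.** Planting or not planting each of $e,e'$ gives four inputs to $G_i$, which form a square. Suppose $i$ is exposed to both. Using $\Theta_1$ for $e$ and $\Theta_2$ for $e'$, with probability at least $(6R)^{-2}$ the function $G_i$ changes along an edge in each direction. Two such edges share a corner.

Interchanging $X_{j_e}$ with $v_e$, or $X_{j_{e'}}$ with $v_{e'}$, preserves $\mathbb Q$ and $G_i$. So each corner is equally likely to have both of its edges change $G_i$. At the all-background corner this probability is at most $\mathbb E\,\mathrm{sens}_i^2/M^2$. The total is at most $4(6R)^2\Lambda^2/M^2=4p^2$. ∎

### C.5 Proof of Proposition 1

Let $\Xi=\max\{2,n,s,\ln m,K\}$. Then $\ln\Lambda\le CL^2\ln\Xi$, while $\ln A\ge L^2\ln\Xi/(20c)$. For small enough $c$, therefore,
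$$A\ge10^4Lns^3\Lambda\qquad\text{and}\qquad M\ge m/(2s).\tag{6}$$

Put $R_t=A^{5t+1}$. Let $\mathcal H_t$ be the event that the sets $D_a^t$, for $t\le a\le L$, are pairwise disjoint, have size at most $R_t$, and omit $N$. The event $\mathcal H_0$ always holds, because $D_0^0$ contains only label positions and $D_a^0$ contains only positions of planted columns of level $a$.

Fix $t<L$ and $R=R_t$. Note that $A^4R\le m^{1/4}$ and $p\le12s\Lambda R/m$.

Let $I$ be the set of positions whose layer-$t$ transcript depends on $z_t$ when all later coordinates of $z$ are zero. If this set has more than $R$ elements, put $I=\emptyset$ instead. Then $I$ is admissible in Lemma 5(3) with $f=t+1$. On $\mathcal H_t$ we have $I=D_t^t$, since members of $D_t^t$ depend on no later level.

Consider four bad events.

- (a) More than $A^4R$ positions are $(t,e)$-exposed for some $e$.
- (b) Position $N$ is $(t,e)$-exposed for some $e$.
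- (c) Some position is $(t,e)$- and $(t,e')$-exposed, with $e,e'$ in different levels.
- (d) Some member of $I$ is $(t+1,e)$-exposed for some $e$.

By Lemma 5, union bounds, $N\le4nm$, and Markov's inequality for (a), their intersections with $\mathcal G$ have probabilities at most
$$
\frac{48ns^2\Lambda}{A^2},\qquad\frac{12s^2\Lambda A^2R}{m},\qquad\frac{2304\,ns^4\Lambda^2A^2R^2}{m},\qquad\frac{24\sqrt n\,s^2\Lambda A^2R^{3/2}}{\sqrt m}.
$$
By (6) and $A^4R\le m^{1/4}$, each is at most $1/A$.

Suppose $\mathcal H_t$ holds and no bad event occurs. For $a>t$, Lemma 3 with $f=t$ shows that each member of $D_a^{t+1}$ lies in $D_t^t$ or is $(t,e)$-exposed for some $e$ of level $a$. Excluding (a) gives $|D_a^{t+1}|\le R+A^4R\le R_{t+1}$. Excluding (b) gives $N\notin D_a^{t+1}$.

For disjointness, suppose $i\in D_a^{t+1}\cap D_{a'}^{t+1}$ with $t<a<a'$. If $i\notin D_t^t$, then (c) occurs. If $i\in D_t^t=I$, then $i\notin D_{t+1}^t$. Lemma 3, applied with $f=t+1$ and level $a'$, then shows that (d) occurs. Both cases are excluded, so $\mathcal H_{t+1}$ holds.

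Hence $\mathcal H_L$ fails with probability at most $(Ls^2+4L)/A\le5\cdot10^{-4}$. ∎

### C.6 Proof of Theorem 4

Take $\rho^2=\min\{\theta,1\}/(320L^2)$. Since $q\ge s/(2L)$ and $n+1\le2n$, condition (2) holds.

For part 1, apply Lemma 2. Its $K$ is polynomial in $H$, $1/\eta$ and $\ln m$, so Proposition 1 applies after decreasing $c$. Let $\hat y^\circ$ be the machine's output on prompt $(1,q,\dots,q,0)$. Except with probability $10^{-3}$, the $\eta$-run on the true prompt predicts $\hat y^\circ$.

The correct answer is $y_*=Y_{n+1}$. The prompt defining $\hat y^\circ$ does not involve the query entries of the planted columns of level $L$. Conditionally on everything else, $\Delta=y_*-\hat y^\circ$ is therefore Gaussian with variance $\omega^2=\rho^{2(L-1)}/2$.

For $\xi\sim\mathcal N(0,1)$, the quantity $\mathbb E\min\{(\xi+u)^2,16\}$ is smallest at $u=0$, where it exceeds $0.999$. So for any event $\mathcal E$ of probability at least $0.999$,
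$$\mathbb E[\Delta^2\mathbf 1_{\mathcal E}]\ge\mathbb E\min\{\Delta^2,16\omega^2\}-0.016\,\omega^2\ge0.98\,\omega^2.$$
The triangle inequality in $L^2$ now gives
$$
\mathbb P\big(|\hat y-\hat y^\circ|\le10^{-3}\omega\big)\ge0.999\quad\Longrightarrow\quad\mathbb E(\hat y-y_*)^2\ge0.95\,\omega^2. \tag{7}
$$
The supremum over $\beta$ is at least this average, which proves part 1.

For part 2, divide the values by $B^{7L}$, project them onto the unit ball, and undo the scaling inside $\Phi$. By Lemma 1, the projection is never active when $\eta\le B^{-7L}$, and every $\eta$-run of this attention network predicts within $\eta B^{28L^2}$ of the exact transformer. Choose $\eta=10^{-3}\omega B^{-28L^2}$. Then $1/\eta\le\max\{n,s,\ln m,B\}^{CL^2}$, so the hypothesis of part 1 holds after decreasing $c$. Implication (7) applies to the exact prediction. ∎

## Appendix D Proof of Theorem 2

Use the blocks and weights of Section 5 with $s=L$ and $q=1$, indexing them by their level. Put $\kappa=c/L^5$, $\rho^2=m^{-\kappa'}$ and $\varepsilon=b_L/100$, where $\kappa'<\kappa$ is chosen below.

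A task is indexed by $(j_1,\dots,j_L)\in\prod_a\Gamma_a$. The coordinates $x_2,\dots,x_m$ of an input are independent centered Gaussians, with standard deviation $b_a/\varepsilon$ on $\Gamma_a$ and $1$ elsewhere. With an independent $g\sim\mathcal N(0,1)$, set
$$
x_1=g-\sum_ax_{j_a},\qquad y=x_1+\sum_ax_{j_a}=g.
$$
The label is a sum of $L+1$ coordinates and has variance $1$.

**Depth $L+1$.** Let the embedding standardize coordinates $2,\dots,m$ and multiply $x_1$ and $y$ by $\varepsilon$. Then $\varepsilon y-\varepsilon x_1$ is a noiseless $L$-sparse function of standard Gaussian coordinates, with weights $b_a$.

Run the mechanism of Section 4 on these differences, omitting column $1$ from the sets $J$. This takes $n+1$ further heads in layer 1, which copy column $1$ to position $N$. Output $(\varepsilon x_{*,1}+p)/\varepsilon$, clipped as before.

With $n=\lceil CL\ln m\rceil$, the proof of Theorem 3 bounds the risk by $C\lambda^2/\varepsilon^2$. This is at most $0.01$ when $\lambda$ is a small constant multiple of $\varepsilon$. The decoder is $(n/\varepsilon)^{O(1)}$-bounded. For large $m$ this bound is at most $m^\kappa$, provided $\kappa'$ is a small constant multiple of $\kappa/L$.

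**Depth $L$.** Let $n\le m^{\kappa'}$. Then (2) holds for large $m$. The fixed scaling of the blocks can be absorbed into the embedding.

The proof of Proposition 1 uses only the following facts about level $0$: it is a fixed set of at most $A$ positions, it avoids the blocks and position $N$, and its tokens are functions of $(Y,g)$. We may therefore let level $0$ consist of the labels $g_1,\dots,g_n$ together with column $1$, which equals $g-Y/\varepsilon$.

Define $\hat y^\circ$ as in Appendix C.6. Its prompt depends on the answer $g_{n+1}$ and the query entry $v_{L,n+1}$ only through $g_{n+1}-100\,v_{L,n+1}$. Given this combination and all other underlying variables, the answer is Gaussian with variance $\omega^2=10^4/(10^4+1)$.

The argument for Theorem 4(2) applies with this $\omega$ and $B=m^\kappa$. By (7), the risk is at least $0.95\,\omega^2>0.9$. ∎
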